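# Adaptive random projections learn halfspaces agnostically under every distribution in time $\exp(\tilde O(\sqrt d))$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thresholding the best of several uniformly random projections may require exponentially many directions to compete with a linear classifier in dimension $d$. We study random projections whose law is adapted to the unlabeled data, each multiplied by a localizing weight. We prove that, on any data set in $\mathbb R^d$, every halfspace is approximated within any fixed error by a linear combination of $\exp(\tilde O(\sqrt d))$ such features. It follows that halfspaces can be learned to any fixed excess error, under an arbitrary distribution with arbitrary labels, from $\exp(\tilde O(\sqrt d))$ examples. The running time is $\exp(\tilde O(\sqrt d))$ times a polynomial in the bit length. No margin, moment or noise condition is assumed, and the exponent does not depend on the precision of the data.

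## 1 Introduction

Consider a binary classification problem in $\mathbb R^d$. Coupkova and Boutin [6] analyze a method that projects the data on $n$ random lines, thresholds each projection and keeps the best one. Its generalization gap grows only like $\sqrt{\ln n}$. However, their general bound on the number of projections needed to match the best linear classifier is of order $d^{\Theta(d)}$. This leaves open whether random projections can match that classifier on arbitrary data at a cost well below exhaustive search.

We show that they can, once the projections are adapted to the unlabeled data and combined linearly. Theorem 1 gives, for every fixed $\varepsilon>0$ and every distribution, a classifier within $\varepsilon$ of the best halfspace at cost $\exp(\tilde O(\sqrt d))$. This task is known as distribution-free agnostic learning of halfspaces. To our knowledge, the best published time for it is $2^{O(d/\log\log d)}$ on the Boolean cube [10], and no $2^{o(d)}$ bound has been published for general inputs.

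The main difficulty is that the values $|w\cdot x|$ of the unknown linear form can spread over arbitrarily many orders of magnitude. Moments detect only the largest values, and removing these one scale at a time costs $2^{\Theta(d)}$. Our approximation result, Theorem 2, overcomes this in three stages.

- Over a bounded range of scales, third moments under a noisy exponential tilt expose $w$ unless the halfspace already has a margin (Sections 4.1 and 4.2).
- Over an unbounded range, either a cheap localization of the data makes progress, or all scales together affect only $\tilde O(\sqrt d)$ directions (Sections 4.3 and 4.4).
- In the latter case, $\tilde O(\sqrt d)$ guessed points with small $|w\cdot x|$ suffice to pass through all the scales (Section 4.4).

## Related works

**Random projection for classification.** Ensembles of projected classifiers are studied in [4], and random Fourier features in [15]. Like the latter, our features are bounded functions of a single projection.

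**Agnostic learning of halfspaces.** Efficient algorithms are known for special distributions [11]. With margin $\gamma$, time $\exp(\tilde O(1/\gamma))$ suffices [17]. In general, polynomial time is impossible under standard hardness assumptions [7, 18]. The closest result is that of Esfandiari and Hajiaghayi [10] quoted above, which also covers compositions of many halfspaces and much smaller $\varepsilon$. For disjunctions, Diakonikolas, Kane and Ren [8] obtain $2^{\tilde O(d^{1/3})}$.

**Square-root exponents without noise.** Alman, Patel and Servedio [1] learn functions of a few halfspaces from noiseless data in time $2^{\tilde O(\sqrt d)}$; see also [13]. Patel and Vempala [14] do so for polyhedra with a margin.

**Borrowed techniques.** Guessing a Gaussian vector that correlates with $w$ comes from [1], and guessing examples on which the target vanishes comes from [8]. Gaussian observations, and the role of third moments in them, come from Eldan's stochastic localization [9]. Reweighting at cost $\tilde O(\sqrt d)$ appears in [2]. Lemma 2 adapts an argument of [5]. Lemma 10 uses alternating minimization as in [3] and a covering argument in the spirit of [16].

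## 2 Preliminaries

### Notation

We append a constant coordinate, so a halfspace is $\operatorname{sign}(w\cdot x)$. A finite set $X\subset\mathbb R^d$ has *precision* $B$ if two conditions hold: $|x|\le2^B$ on $X$, and every labeling of $X$ by a halfspace is realized with $|w|\le2^B$ and $|w\cdot x|\ge1$. Every finite set has some precision. For rational points, Cramer's rule makes $B$ polynomial in $d$ and the bit length. Running time counts real arithmetic operations, random draws and spectral decompositions.

We fix a small $\varepsilon$ and assume that $d$ is large, padding with zeros if necessary. Put $\Lambda=\ln d$. The notation $\tilde O(\cdot)$ hides a power of $\Lambda$. That power, and the constants $C$, may depend on $\varepsilon$ but not on $X$ or $B$. We write $H$ for entropy and $\Pi_U$ for the orthogonal projector on $U$.

### Description of the method

Let $D$ be a distribution on $X$. A *state* is a distribution $Q$ on $X$ that the procedure has computed. A feature is generated without labels as follows.

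1. Starting from $D$, apply a random sequence of localization steps to reach a state $Q$.
2. Draw a random projection adapted to the states visited, and apply thresholds or a sinusoid to it.
3. Multiply by a truncated weight proportional to $Q/D$, and rescale to $[-1,1]$.

The classifier thresholds a linear combination of independent features.

### Guides

We analyze the procedure by means of a *guide*, who knows $w$ and may change the conditional law of the random choices. The *cost* of the guide is the relative entropy of the guided run with respect to the unguided run. By the chain rule, expected costs add.

**Lemma 1.** An event of probability $p$ under a guide of cost $a$ has unguided probability at least $e^{-(a+1)/p}$.

*Proof.* If the unguided probability is $p'$, data processing gives $a\ge p\ln(1/p')-\ln2$. ∎

Whenever the text makes a choice that depends on $w$, the unguided procedure picks at random among $\exp(\tilde O(1))$ options, so the choice costs $\tilde O(1)$. Shifting a standard Gaussian vector by $u$ costs $|u|^2/2$.

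A *step* is a guided random map $Q\mapsto Q'$ with $\mathbb EQ'=Q$. Its *information* is $\mathbb E\,\mathrm{KL}(Q'\|Q)=H(Q)-\mathbb EH(Q')$, and its *price* is its cost plus its information. Concave functions of the state do not increase in expectation under a step. If an event $E$ is determined by a discrete function $J$ on $X$, then
$$H_Q(J)-\mathbb EH_{Q'}(J)\ \ge\ \mathbb E\big(\sqrt{Q'(E)}-\sqrt{Q(E)}\big)^2.\tag{1}$$
A *cut* along $E$ is the step that conditions on $E$ or on $E^c$, with probabilities $Q(E)$ and $Q(E^c)$.

### Two tools

**Lemma 2.** Let $Q$ be a measure on finitely many vectors $v\in\mathbb R^d$, let $\Omega\succ0$ and let $\beta\ge1$. There are weights $0<a(v)\le1$ with $Q(a<1)\le4d/\beta$ such that
$$a(v)^2\,v^\top(\mathbb E_Q\,a^2vv^\top+\Omega)^{-1}v\le\beta\quad\text{for all }v.$$

*Proof.* Start from $a=1$, and halve the weight of any $v$ that violates the inequality. Each weight is halved $O(\ln(2+v^\top\Omega^{-1}v))$ times. After a first halving, the left side stays at least $\beta/4$, because the matrix being inverted only decreases. The left side integrates to at most $d$. ∎

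**Lemma 3.** Let $A_1,\dots,A_n$ be independent copies of a random $d\times d$ matrix with $0\preceq A\preceq I$. With probability at least $1-1/d$, every unit vector $f$ in their common kernel satisfies $f^\top(\mathbb EA)f\le C\Lambda/n$.

*Proof.* Put $s=C\Lambda/n$; we may assume $s\le1$. The matrix Chernoff bound [19], applied after normalizing by $\mathbb EA+sI$, gives $\sum_i(A_i+sI)\succeq\frac n2(\mathbb EA+sI)$. Evaluate both sides at $f$. ∎

## 3 Generalization properties

Let $R_{\rm popul}$ denote the population error, and let OPT be its infimum over halfspaces.

**Theorem 1.** For every fixed $\varepsilon>0$ there is an algorithm with the following guarantee. Given $\exp(\tilde O(\sqrt d))\ln(2/\alpha)$ independent examples from any distribution on $\mathbb R^d\times\{-1,1\}$, it returns with probability at least $1-\alpha$ a classifier $\hat f$ with
$$R_{\rm popul}(\hat f)\le \mathrm{OPT}+\varepsilon .$$
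Training and evaluation take $\exp(\tilde O(\sqrt d))\operatorname{poly}(B,\ln(2/\alpha))$ operations, where $B$ bounds the precision of the points involved.

*Proof.* Theorem 2 below provides $\Xi=\exp(\tilde O(\sqrt d))$, independent of $X$ and $B$, with the following property. Every halfspace is within $20\varepsilon$ in $L^1(D)$ of a function $\mathbb E_h[c(h)h]$ with $|c|\le\Xi$, where $h$ is the random feature.

Put $N=\lceil\Xi^2/\varepsilon^2\rceil$. Draw $N$ examples, let $D$ be the empirical law of their points, and draw $N$ features. The vector $\phi=(h_1,\dots,h_N)/\sqrt N$ has norm at most 1. Fix a halfspace $f$ of error at most $\mathrm{OPT}+\varepsilon$. The vector $u=(c(h_j))_j/\sqrt N$ satisfies $|u|\le\Xi$ and $\mathbb E\|f-u\cdot\phi\|_{L^1(D)}\le21\varepsilon$.

Run online gradient descent [21] on the losses $|y_i-u\cdot\phi(x_i)|$ in the ball of radius $\Xi$. Its regret is at most $\Xi\sqrt N$. Hence, at a uniformly random index $i$, the iterate $u_i$ satisfies
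$$\mathbb E\,|y_i-u_i\cdot\phi(x_i)|\le2\,\mathrm{OPT}+24\varepsilon .$$
Thresholding $u_i\cdot\phi(x_i)$ at a uniform point of $[-1,1]$ errs with probability at most half of this.

This prediction does not use $y_i$. We therefore classify a new point by placing it in position $i$ and running the computation above. Fixing the other examples and all random draws gives a classifier with expected error at most $\mathrm{OPT}+12\varepsilon$. Its error is at most $\mathrm{OPT}+13\varepsilon$ with probability at least $\varepsilon/2$. Repeat $O(\varepsilon^{-1}\ln(2/\alpha))$ times, select on a validation sample, and rescale $\varepsilon$. ∎

## 4 Approximation properties

**Theorem 2.** There are $\Xi=\exp(\tilde O(\sqrt d))$ and a randomized procedure with the following properties. Given a distribution $D$ on a finite set $X\subset\mathbb R^d$ of precision $B$, it computes a function $h:X\to[-1,1]$ in time $\Xi\operatorname{poly}(|X|,B)$. For every halfspace $f$ and every $y:X\to[-1,1]$,
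$$\mathbb E_D[yf]\ge20\varepsilon\quad\Longrightarrow\quad\mathbb E_h\big|\mathbb E_D[yh]\big|\ge1/\Xi.\tag{2}$$
Consequently $f$ is within $20\varepsilon$ in $L^1(D)$ of some $\mathbb E_h[c(h)h]$ with $|c|\le\Xi$.

The last sentence follows from (2) by the minimax theorem, since the distance in question equals
$$\max_y\big(\mathbb E_D[yf]-\Xi\,\mathbb E_h|\mathbb E_D[yh]|\big).$$
The rest of this section proves (2).

### 4.1 Probes

Put $R=\exp(\Lambda^3)$ and $\Lambda_1=C\ln R$ with $C$ large. A *probe* receives a state $Q$, a parameter $M\in[1,R]$, vectors $v(x)\in\mathbb R^L$ with $L\le d$, and a matrix $\Omega\succ0$ with $|\Omega^{-1/2}v|\le R$. It whitens the vectors by $\mathbb E_Qvv^\top+\Omega$. In this subsection $x$ denotes the whitened vector, so $\mathbb E_Qxx^\top\preceq I$ and $|x|\le R$. The guide holds a form $t=w\cdot x$ with $|w|\le1$.

The probe draws a hidden point $x_0\sim Q$ and updates its state using two kinds of messages. The guide sees the messages but not $x_0$.

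- An *observation* of strength $\theta$ reveals $o=\theta x_0+\sqrt\theta g$, with $g$ standard Gaussian. The state is multiplied by $\exp(o\cdot x-\theta|x|^2/2)$ and normalized. The guide can add $s'w$ to $o$ at cost at most $s'^2/(2\theta)$.
- A *cut* reveals whether $x_0\in E$. Its *code length* is minus the logarithm of the mass that the current state gives to the answer. Cuts are disabled once their total code length exceeds a chosen cap.

Let $\pi$ be the true posterior of $x_0$, and let $s$ be the sum of the shifts so far. The state is $e^{st}\pi/Z$, where $Z=Z(s)=\mathbb E_\pi e^{st}$. Each probe ends with an observation that returns $s$ to zero, so a probe is a step. The strengths will sum to at most $2/M$, and both sides of each cut will have mass at least $R^{-C}$. Expected code length bounds entropy, so the information is at most $L/M$ plus the cap plus $\tilde O(1)$.

We also use an *auxiliary law*. Under it, each shift is applied first, and each message is then generated from a fresh point of the current state. Messages then preserve the state in expectation. By Bayes' rule, the likelihood ratio of the auxiliary law to the true law telescopes to
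$$Z\Big/\prod_{\text{shifts}}\frac{Z(s+s')}{Z(s)},\tag{3}$$
where each factor is evaluated at the time of its shift.

For a state with mean $\mu$ and covariance $\Sigma$, put
$$z=(\Sigma+R^{-4}I)^{-1/2}(x-\mu),\qquad F=\ln\det(\Sigma+R^{-4}I).$$
The function $F$ is concave in the state and has range $\tilde O(L)$. Write $\bar t=t-\mathbb Et=\omega\cdot z$, so that $|\omega|^2\le\operatorname{Var}t+R^{-4}$.

We need a fact about level sets. Let $f$ be scalar with variance at most 1, and let $Y$ be vector valued. Suppose both are bounded by $R^{O(1)}$ and $|\operatorname{Cov}(f,Y)|\ge1/R$. Then some level set $E$ of $f$, whose smaller side has mass $q\ge R^{-C}$, satisfies
$$|\operatorname{Cov}(1_E,Y)|^2\ \ge\ q\,|\operatorname{Cov}(f,Y)|^2/\Lambda_1^2.\tag{4}$$
Indeed, $\operatorname{Cov}(f,Y)=\int\operatorname{Cov}(1_{f>b},Y)\,db$. Levels with $q_b<R^{-C}$ contribute negligibly, and $\int\sqrt{q_b}\,db=O(\ln R)$ by Chebyshev's inequality. By rounding $f$, the level can be taken from a grid of size $R^{O(1)}$.

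Call a state *stable* if $\operatorname{Var}(z^\top Az)\le M_1\|A\|_F^2$ for all symmetric $A$, where $M_1=M\Lambda_1^4$.

**Lemma 4.** In an unstable state one can compute a cut, with smaller side of mass $q\ge R^{-C}$, that decreases $F$ by at least $MH(q)$ in auxiliary expectation.

*Proof.* The top eigenvector of the covariance of $zz^\top$ gives a quadratic form $f$ of variance 1 with $\|\operatorname{Cov}(f,zz^\top)\|_F^2>M_1$. Apply (4). On the smaller side, the second moment of $z$ changes by a matrix with eigenvalues $-1<\delta_i\le1/q$ and $\sum\delta_i^2\ge M_1/(q\Lambda_1^2)$. The first-order terms of the two sides cancel. So the decrease is at least
$$q\sum_i\big(\delta_i-\ln(1+\delta_i)\big)\ \ge\ \tfrac14q^2\sum_i\delta_i^2\ \ge\ MH(q).\qquad∎$$

To *stabilize* is to repeat such cuts until the state is stable.

**Lemma 5.** Suppose the state is stable and $R^{-1}\le\gamma\le R$. At cost $\tilde O(M|\omega|^2/\gamma^2+1)$, and without messages, the probe obtains a form $y=v\cdot z$ such that, up to errors $O(1/R)$,
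$$\big|\mathbb E\,\bar t(\bar t-y)^2\big|,\ \big|\mathbb E\,\bar t^2(\bar t-y)\big|\le3\gamma|\omega|^2,\qquad \mathbb Ey^2\le\mathbb E\,\bar ty .$$

*Proof.* Let $T(u)=\mathbb E[(u\cdot z)zz^\top]$. Stability gives $\|T(u)\|_F^2\le M_1|u|^2$. The tensor is symmetric, so
$$u^\top\sum_iT(e_i)^2u=\|T(u)\|_F^2 .$$
The bound for matrix Gaussian series [19] therefore yields $\mathbb E\|T(g)\|\le\sqrt{2M_1\ln2L}$.

The probe computes $\hat A=T(\sigma g)$ with $\sigma=\gamma/(\Lambda\sqrt{M_1})$. The guide shifts $g$ by $\omega/\sigma$ and conditions on $\|\hat A-T(\omega)\|\le\gamma$. Let $U$ be spanned by the eigenvectors of $\hat A$ with eigenvalues of modulus above $2\gamma$. Then
$$\dim U\le M_1|\omega|^2/\gamma^2,\qquad |T(\omega)(\omega-\Pi_U\omega)|\le3\gamma|\omega|.$$
The probe draws $v$ from a ball in $U$, and the guide places it within $R^{-C}$ of $\Pi_U\omega$ at cost $\tilde O(\dim U)$. This gives the first two bounds. The last follows from $\mathbb Ezz^\top\preceq I$ and $|(I-\mathbb Ezz^\top)\omega|\le R^{-2}$. ∎

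The next lemma removes the upper tail of $t$.

**Lemma 6.** Let $\Lambda_1^{10}\le K\le\tilde O(1)$ and $R^{-1}\le\ell\le K^{-4}$. There is a probe of cost $\tilde O(M\ell^2+1)$ and information $\tilde O(L/M+1)$, and an event $\mathcal G$ of probability $1-O(1/K)$, such that
$$\mathbb E\big[1_{\mathcal G}\,\mathbb E_{Q'}e^{\ell t}\big]\le2 .$$

*Proof.* We raise $s$ from $0$ to $\ell$ by $n=R^C$ observations, each of shift $\ell/n$ and strength $1/(nM)$. We then return to zero with one observation of strength $1/M$. These shifts cost $O(M\ell^2)$.

Before each small observation we stabilize and consider $v=\mathbb Et^2$ in the current state. While $v>K^2$, we make a *correction*, described below, and stabilize again. The unguided probe proceeds to the next observation with probability $1-1/n$. Thus the decisions cost $\tilde O(1)$ per correction, plus $\tilde O(1)$ in total.

Declare failure when one of the conditions
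$$\mathbb E_\pi t^2\le K,\qquad\mathbb E_\pi(e^{st}-1-st)\le K^{-5}\tag{5}$$
is violated. The first quantity is a nonnegative martingale. The second is nonnegative and is a martingale under messages, and the shifts increase it by $O(\ell^2K^2)$ in total. By the maximal inequality, failure has probability $O(1/K)$. Under (5) we have $Z\in[1/2,2]$. Since $|\mathbb Et|\le K$ before each shift, the ratio (3) lies between two positive constants.

*Corrections.* Suppose $v>K^2$. For dyadic $T\ge1/s$ put $v_T=\mathbb E[t^2;\,T<t\le2T]$. By (5), the region $t\le2/s$ contributes $O(K)$ to $v$, the region $t>1/s$ has mass $O(K^{-5})$, and $\mathbb Et_-^3\le2K/s$. Moreover $t\ge-\Lambda_1/s$ outside negligible mass.

Consider a level with $v_T\ge v/K$. The mass bound gives $\sqrt v=O(T/K^2)$. Stability, applied to $\bar t^2$, gives $T^2=\tilde O(Mv)$. So Lemma 5 with $\gamma=T/K^2$ costs $\tilde O(Mv/T^2)$, and it gives
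$$\mathbb E\,t_+(\bar t-y)^2\le O(Tv/K^2)+\mathbb E\,t_-(\bar t-y)^2.\tag{6}$$
Let $t^{[T]}$ denote $t$ clipped to $[-T,T]$.

(i) Suppose some $T\ge K^2/s$ has $v_T\ge v/K$. The right side of (6) is $O(\Lambda_1Tv/K^2)=o(Tv_T)$. Hence $E=\{y\ge T/2\}$ contains at least half of the mass of $\{T<t\le2T\}$. The mass of $E$ is $O(v/T^2)$, so $\operatorname{Cov}(t^{[T]},1_E)\ge v/(16KT)$. We cut along $E$. In auxiliary expectation this decreases $\operatorname{Var}t^{[T]}$ by $v/\tilde O(1)$, with code length $\tilde O(v/T^2)$.

(ii) Otherwise the levels $T\ge K^2/s$ contribute at most $\Lambda_1v/K$. Summing over levels shows that some $T<K^2/s$ has
$$v_T\ge CK/(sT)+v/(8\Lambda_1).$$
If $\mathbb Ey^2\le v/\Lambda_1^4$, the left side of (6) is at least $Tv_T/4$, while the right side is at most $6K/s+o(Tv/\Lambda_1)$. This is impossible for large $C$. Thus $\operatorname{Cov}(t,y)/\sqrt{\mathbb Ey^2}\ge\sqrt v/(2\Lambda_1^2)$.

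Clipping $t$ at the dyadic $T'\in[2K^2/s,4K^2/s)$ changes it by $o(\sqrt v/\Lambda_1^2)$ in $L^2$. By (4), a cut along a level set of $y$ decreases $\operatorname{Var}t^{[T']}$ by $v/\tilde O(1)$ in auxiliary expectation.

*Accounting.* We work under the auxiliary law, stopped at failure. Second-order terms in the shifts are negligible for large $n$. Up to time $s$, the shifts increase $\operatorname{Var}t^{[T]}$ by $O(TK^2s)$.

The corrections (i) therefore have expected cost
$$\sum_{T\ge1/\ell}\tilde O\big(M(1+T\ell)/T^2\big)=\tilde O(M\ell^2)$$
and expected code length $\tilde O(1)$. In (ii) we have $T's=\tilde O(1)$. So there are $\tilde O(1)$ such corrections in expectation, each of cost $\tilde O(M\ell^2v)$ against a decrease of $v/\tilde O(1)$.

In a stable state $dF/ds=\operatorname{tr}T(\omega)=O(K\sqrt{LM_1})$. By Lemma 4, stabilization has expected code length $\tilde O(L/M+1)$.

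Set the cap, and a budget for the guide, at $K$ times these bounds. By Markov's inequality and (3), either is reached before failure with true probability $O(1/K)$. After failure or an exhausted budget, the guide ends the probe. On the remaining event $\mathcal G$ we reach $Z(\ell)\le2$, and the last observation preserves $Z(\ell)$ in expectation. ∎

### 4.2 A bounded range of scales

Let $\sigma^2=\mathbb E_Qt^2$. For a constant $\delta_0=\delta_0(\varepsilon)$ fixed in the next proof, say that $t$ has a *margin* in $Q$ if $Q(|t|\le\delta_0\sigma)<\varepsilon$.

**Lemma 7.** Let $t=w\cdot v(x)$, where the vectors $v(x)\in\mathbb R^d$ are known and $|v|,|w|\le R^{1/10}$. There is a step of price $\tilde O(\sqrt d)$ after which either $t$ has a margin or $\sigma\le R^{-1/10}$.

*Proof.* Use probes with $M=\sqrt d$ and $\Omega=R^{-2/5}I$. Let $\zeta=1/\tilde O(1)$ be small enough. Divide the range of $t$ into $[-\zeta/R,\zeta/R]$ and geometric bins of ratio $1+\zeta$, and let $J$ be the bin index. The concave potential $H(J)+\ln(\sigma^2+R^{-1})$ has range $\tilde O(1)$. It suffices to decrease it by $1/\tilde O(1)$ at price $\tilde O(\sqrt d)$ whenever neither conclusion holds.

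Normalize $\sigma=1$. Apply Lemma 6 to small constant multiples of $t$ and $-t$. For some $\ell=1/\tilde O(1)$, with probability at least $1/2$ the resulting state $Q_1$ has $\mathbb Ee^{\ell|t|}\le20$ and $\mathbb Et^2\le20$. Outcomes with $\mathbb Et^2\le1/2$ or $Q_1(|t|\le2\delta_0)\le\varepsilon/2$ contribute a constant times their probability to the expected decrease, by strict concavity. In the other outcomes $\operatorname{Var}t\ge\varepsilon/32$, and we continue as follows.

By the method of moments, there are $j_0$ and $\kappa>0$, depending only on $\varepsilon$, with this property. A standardized law whose cumulants of orders $3,\dots,j_0$ have modulus at most $\kappa$ gives mass less than $\varepsilon/2$ to every interval of length $\kappa$. So for small $\delta_0$, one of these cumulants of $t$ is bounded away from zero.

Put $T=C\Lambda/\ell$. On $|s|\le1/T$, the first $j_0+1$ derivatives of $\ln\mathbb E_{Q_1}e^{st}$ are $\tilde O(1)$. Taking finite differences of the third derivative, with a small mesh $1/\tilde O(1)$, gives an $s$ in this interval at which the tilted law has $|\mathbb E\bar t^3|\ge\gamma_1=1/\tilde O(1)$.

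Start a probe, shift by $s$, and stabilize. With probability $1-O(1/d)$ the posterior satisfies $\mathbb E_\pi e^{\ell|t|}\le d$ throughout. Then values $|t|>T$ are negligible, and the ratio (3) lies between two constants. In particular, stabilization ends within a cap $\tilde O(\sqrt d)$ with probability at least $3/4$.

If the law of $J$ under $\pi$ has now moved by $\zeta$ in total variation, Pinsker's inequality gives the decrease. Otherwise the third central moment of the state has moved by $\tilde O(\zeta)\le\gamma_1/2$. Lemma 5, with small $\gamma=1/\tilde O(1)$, then gives $|\mathbb E\bar t^2y|\ge\gamma_1/4$. Hence $\mathbb Ey^2$ and $\mathbb E\bar ty$ are at least $1/\tilde O(1)$.

By (4) and the bound $T$, some level set $E$ of $y$ has $|\operatorname{Cov}(t,1_E)|\ge1/\tilde O(1)$, with a bound independent of $\zeta$. If $(J,1_E)$ were within $\zeta$ of independent under $\pi$, this covariance would be $\tilde O(\zeta)$. So the cut along $E$ decreases $H(J)$ by at least $\zeta^2$. Finally we return $s$ to zero. ∎

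### 4.3 The directions affected by a single scale

We fix the parameters
$$c=\Lambda^{-2},\qquad\eta_1=\Lambda^{-3},\qquad\eta=\Lambda^{-8},\qquad\delta=d^{-10(\lceil10\Lambda\rceil+3)},\qquad\Gamma=\delta^{-2}.$$
Lemma 8 will fix $P_1=1/\tilde O(1)$, independently of what follows. We then put
$$n_*=\Lambda/P_1,\qquad P=P_1/(8n_*),\qquad\beta=16d/P,\qquad p_0=\sqrt d/(4\beta).$$

A *frame* for a state $Q$ is a known map $z:X\to\mathbb R^d$ with $|z|^2\le\beta$ and $\mathbb E_Qzz^\top+\Omega_0=I$ for some $\Omega_0\succ0$. In this subsection and the next, a frame is fixed, and the guide holds $t=\omega\cdot z$ with $\omega^\top\Omega_0\omega\le1$ and $\ln|\omega|\le\operatorname{poly}(d,B)$. The set $O=\{|t|>1\}$ is divided into *windows*
$$W_i=\{\Gamma^i<|t|\le\Gamma^{i+1}\},\qquad i\ge0 .$$

For any state put $S=\mathbb Ezz^\top$. The concave function $\Psi=-\operatorname{tr}S\ln S$ has range $\tilde O(d)$. A *test* is a function $\varphi:X\to[0,1]$. Cutting along it reweights the state by $\varphi$ or by $1-\varphi$, with probabilities $p=\mathbb E\varphi$ and $1-p$. The test is *$m$-efficient* if $0<p<1$ and this cut decreases $\Psi$ by at least $mH(p)$ in expectation. Any sequence of $m$-efficient cuts has information $\tilde O(d/m)$.

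The decrease is the average matrix relative entropy of the new second moment with respect to $S$. Let $S_\varphi$ be the second moment after reweighting by $\varphi$. By monotonicity of matrix relative entropy [12], for every projector $\Pi$ the decrease is at least
$$p\Big(\sqrt{\operatorname{tr}\Pi S_\varphi}-\sqrt{\operatorname{tr}\Pi S}\Big)^2.\tag{7}$$

The following *local search* proposes tests and leaves the state unchanged.

1. Choose a dyadic $\lambda\in[\eta,\beta]$. Let $U_\lambda$ be the eigenspace of $S$ for $[\lambda,2\lambda)$. Put $U=U_\lambda$ and $y=z/\sqrt{2\lambda}$.
2. Run several trials. Each is a chain of probes on the vectors $\Pi_Uy$, with $\Omega=I$, from the current state $Q$ to some $Q'$. A trial proposes the tests $\min(1,e^{-\kappa}Q'/Q)$ for integers $\kappa\le A$. It also proposes the eigenspace in $U$ on which the second moment of $y$ has dropped by more than $\eta$. Replace $U$ by the span of the spaces from the accepted trials. Repeat this stage $O(\Lambda)$ times.
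3. Propose the level sets of $|\Pi_Uy|^2$. Draw points from $Q$, and return the span of their vectors $\Pi_Uy$.

Here $A=\tilde O(\sqrt d)$ is large enough, and tests with $H(p)<e^{-2A}$ are ignored.

To *settle at rate $m$*, run $e^{2A}$ unguided searches. If an $m$-efficient test is proposed, cut along it and repeat; otherwise stop. This step needs no guide, and its expected number of rounds is at most $e^{3A}$. Except with probability $e^{3A}\exp(-e^A)$, the final state is *settled*, meaning that a search proposes an $m$-efficient test with probability below $e^{-A}$.

**Lemma 8.** Let $Q$ be settled at rate $m\in[\sqrt d,2d]$. Let $e:X\to[0,1]$ have mean $q\le P_1$, with $mq/\lambda\le4\sqrt d/\eta$. At cost $\tilde O(mq/\lambda)$ one obtains a space $V\subset U_\lambda$ of dimension $\tilde O(mq/\lambda)$ such that
$$\mathbb E\,e\,(f\cdot y)^2\le C\eta\Lambda^2\qquad\text{for all unit }f\in U_\lambda\text{ orthogonal to }V.$$
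If $mq/\lambda$ is below a threshold $1/\tilde O(1)$, then $V=0$ works and no search is needed.

*Proof.* We may assume $q\ge d^{-2}$. Put $m'=\max(1,m/\lambda)$. The guide below costs less than $A/100$. By Lemma 1, the guided search proposes an efficient test with probability at most $1/50$. We analyze runs in which it does not, and repeat on failure.

*Covering.* Put $T=\sqrt{\eta/q}/8$. We claim that there are $O(\Lambda^2)$ vectors $u_i\in U$ with $|u_i|\le4$ such that the part of $e$ on which all $|u_i\cdot y|<T$ has second moment at most $C\eta\Lambda$ on $U$.

Suppose the uncovered part has trace $\tau>\eta n/2$ on an $n$-dimensional subspace $U'$. Points with $|\Pi_{U'}y|^2\ge\tau/(2q)$ carry half of this trace. A Gaussian vector in $U'$ of covariance $I/n$ covers each such point with probability at least $0.8$. So some admissible $u_i$ removes a quarter of the trace. Once the trace is at most $\eta n/2$, pass to the eigenspace in $U'$ above $\eta$, which has at most half the dimension. This splits $U$ into $O(\Lambda)$ orthogonal pieces, on each of which the norm is at most $\eta$. The claim follows.

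Let $N$ be the second moment on $U$ of the covered part of $e$.

*Halving the dimension.* Let $L=\dim U$. A trial applies Lemma 6 in turn to all the forms $\pm u_i\cdot y/\sqrt K$, with $\ell=C\Lambda\sqrt K/T$ and $K$ a large power of $\Lambda$. We take $P_1$ small enough that $\ell\le K^{-4}$. By Markov's inequality, each form is normalized as a probe requires, except with probability $O(1/K)$. The trial costs $\tilde O(Mq+1)$.

With probability at least $1-\eta$, the covered set has $Q'$-mass at most $d^{-2}$ and $\mathrm{KL}(Q'\|Q)=\tilde O(L/M+1)$. We then accept the trial.

Let $\Pi$ be the projector on the space proposed by a trial, with $\Pi=0$ if the trial is rejected. The second moment of $y$ and the matrix $N$ are both preserved in expectation. On acceptance, $N$ becomes negligible, while the second moment drops by at most $\eta I+\Pi$. Therefore
$$N\preceq3\eta I+\mathbb E\Pi .$$
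By Lemma 3, after $C\Lambda/\eta$ trials we have $N\preceq4\eta I$ on the orthogonal complement of the new $U$ in the old one.

Consider an accepted trial with $\operatorname{rank}\Pi=n$. For some $\kappa=\tilde O(L/M+1)$ we have $Q'(Q'/Q>e^\kappa)\le\eta/4$. The corresponding test has $p\ge e^{-\kappa}/2$ and $S_\varphi\preceq S(Q')/(1-\eta/4)$. By (7) it decreases $\Psi$ by at least $p\lambda\eta^2n/8$. It is not efficient, so $n=\tilde O(m'(L/M+1))$.

Take $M$ equal to $m'$ times a large power of $\Lambda$. Then each round halves $L$, until $L=\tilde O(m')$.

*Sampling.* No level set of $|\Pi_Uy|^2$ is efficient. By (7), $|\Pi_Uy|^2=\tilde O(m')$ outside mass $d^{-3}$. So $e$ has trace $\tau=\tilde O(m'q)$ on $U$.

If $\tau\le\eta$, take $V=0$. This covers all small values of $mq/\lambda$ and, after decreasing $P_1$, the case $\lambda\ge m$. Otherwise the guide draws $C\Lambda\tau/\eta$ points with density proportional to $e|\Pi_Uy|^2$, at cost $O(\Lambda)$ each. By Lemma 3, the second moment of $e$ is at most $\eta$ on the complement of their span in $U$. Combining the $O(\Lambda)$ orthogonal pieces proves the lemma. ∎

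**Lemma 9.** At least one of the following holds.

(a) For some $p\ge p_0$, there is a step of price $\tilde O(p\sqrt d)$ after which, with probability at least $p$, some window has mass above $P_1$.

(b) At cost $\tilde O(\sqrt d)$, and without changing the state, one obtains a space $V$ of dimension at most $k=\tilde O(\sqrt d)$ such that $\mathbb E_Q[(f\cdot z)^2;W_i]\le\eta_1|f|^2/2$ for all $i$ and all $f\perp V$.

*Proof.* Let $m_j=2^j\sqrt d$ for $0\le j\le r$, where $m_r\in[d,2d)$. Call an outcome of settling at rate $m_j$ *heavy* if some window has mass above $P_1$. If this has probability above $2^{-j}$ for some $j$, then (a) holds. Suppose that it does not.

Put $\psi_j(x)=\mathbb E[1_{\rm heavy}Q'(x)]/Q(x)\in[0,1]$, and put $e_j=\psi_0\cdots\psi_{j-1}$. Then
$$1=\sum_{j=0}^re_j(1-\psi_j)+e_{r+1},\qquad \mathbb E_Qe_j\le2^{1-j}.$$
The last term has trace $\tilde O(\sqrt d)$. Sampling, as in Lemma 8, gives $\tilde O(\sqrt d)$ vectors on whose complement its second moment is at most $\eta$.

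Fix $j\le r$. The $j$th term contributes to the second moment of $W_i$ the matrix
$$\mathbb E\big[1_{\text{not heavy}}\ \mathbb E_{Q'}[1_{W_i}e_jzz^\top]\big].$$
In a settled outcome $Q'$ that is not heavy, apply Lemma 8 to each function $1_{W_i}e_j$, and let $V_\lambda(Q')$ be the sum of the resulting spaces. The windows are disjoint, so its dimension and cost are $\tilde O(m_j\mathbb E_{Q'}e_j/\lambda)$. On average this is $\tilde O(\sqrt d/\lambda)$.

In all other outcomes put $V_\lambda=0$. Do the same when $m_j\mathbb E_{Q'}e_j/\lambda>4\sqrt d/\eta$. These oversized outcomes and the unsettled ones have probability at most $\eta/\lambda$, so they contribute at most $2\eta I$ through $U_\lambda$.

A positive matrix with $O(\Lambda)$ blocks is at most $O(\Lambda)$ times its block diagonal. Hence, simultaneously for all $i$, the contribution is at most
$$C\Lambda\Big(\eta\Lambda^2I+\sum_\lambda\lambda\,\mathbb E\,\Pi_{V_\lambda(Q')}\Big).$$

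For each $\lambda$, settle independently $C\Lambda\lambda/\eta$ times from $Q$. Add the spaces $V_\lambda(Q')$ to $V$ and discard the states. The guide only names the runs in which a search is needed. The expected cost and dimension are $\tilde O(\sqrt d)$. By Lemma 3, $\lambda\,\mathbb E\,\Pi_{V_\lambda}$ is at most $\eta$ on $V^\perp$. Summing over $j$ gives the bound $C\eta\Lambda^4\le\eta_1/2$. All of this succeeds with constant probability, and we repeat on failure. ∎

### 4.4 Passing through all the scales

For $r\ge1$ put $G(r)=\mathbb E_Q[zz^\top;\,|t|\le r]+\Omega_0$. Let $k'=k+\lceil\Lambda^4\sqrt d\rceil$.

**Lemma 10.** Suppose that $V$ is as in Lemma 9(b), and that $G(r)$ has at most $k'$ eigenvalues below $2c$. At cost $\tilde O(\sqrt d)$, and in time $\exp(\tilde O(\sqrt d))\operatorname{poly}(|X|,B)$, one obtains weights $b:X\to(0,1]$ and a matrix $G\succeq\mathbb E_Qb^2zz^\top+\Omega_0$ such that
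$$\omega^\top G\omega\le\Gamma^2r^2,\qquad Q(|t|\le r,\ b<1)\le d^{-8},$$
and $G$ has at most $k'$ eigenvalues below $c$.

*Proof.* Rescale so that $r=1$. For the analysis only, apply Lemma 2 on $\{|t|\le1\}$ with regularizer $\Omega_0$ and bound $d^{10}$. Call the weights $b_*$, and extend them by zero. Put
$$u(x)=b_*(x)\,u\cdot z(x),\qquad\|u\|_*^2=\mathbb Eu(x)^2+u^\top\Omega_0u .$$
Then $|u(x)|\le d^5\|u\|_*$, and the form $\|\cdot\|_*^2$ has at most $k'$ eigenvalues below $c$.

Call $\gamma:X\to[0,1]$ *faint* for weights $b$ if $\mathbb E\gamma b^2(f\cdot z)^2\le2\eta_1|f|^2$ for all $f\perp V$. Put $\delta_j=d^{-10j}$, $j_*=\lceil10\Lambda\rceil$ and $n=k+k'$, so that $\delta=\delta_{j_*+3}$.

*Claim.* At cost $\tilde O(n)$ one obtains $\tilde O(n)$ points $x_i$ with $|t(x_i)|\le1$ and the following property. If $\|u\|_*=1$ and
$$\mathbb E(1-\gamma)u(x)^2+u^\top\Omega_0u\le\delta_{j_*+2}^2$$
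for some $\gamma$ faint for $b_*$, then $|u(x_i)|>\delta_{j_*+2}$ for some $i$.

To prove the claim, take $\mathcal F\subset V^\perp$ of codimension at most $n$ on which $\|f\|_*^2\ge c|f|^2$. Let $y(x)$ list the values of a $\|\cdot\|_*$-orthonormal basis of its $\|\cdot\|_*$-orthogonal complement. Let $\xi_u$ be the coordinates of $u$ along this basis. If $u$ has norm at most $\rho$ off a set $E$, and a constant multiple of $1_E$ is faint, then the Cauchy–Schwarz inequality gives
$$|\xi_u|\ge(1-o(1))\|u\|_*-\rho,\qquad\big|\xi_u-\mathbb E[u(x)y;E]\big|\le\rho.\tag{8}$$

Let $\nu=|y|^2Q/n$, a measure of mass at most 1. For $u$ as in the claim, put $q_j=\nu(|u(x)|>\delta_j)$. By (8), $q_1\ge1/(8n)$. So $q_{j+1}\le2q_j$ for some $j\le j_*$. Classify $u$ by such a $j$ and by the dyadic $q$ with $q_j\in[q,2q)$. The set $E_u=\{|u(x)|>\delta_{j+1},\ \gamma\ge1/2\}$ has $\nu(E_u)\le4q$, and $u$ has norm at most $3\delta_{j+1}$ off it.

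Consider members of one class that lie within $2\rho$ of a member $u_0$ and are $\rho$-separated, where $\rho\ge200\delta_{j+1}$. By (8), the vectors $\mathbb E[(u-u_0)(x)\,y;\,E_u\cup E_{u_0}]$ are $\rho/2$-separated. Their Gaussian width is at most
$$2\rho\ \mathbb E_g\sup_{\nu(E)\le8q}\big(\mathbb E[(g\cdot y)^2;E]\big)^{1/2}\le C\rho\sqrt{nq\Lambda},$$
as one sees by truncating $(g\cdot y)^2/|y|^2$ at $C\Lambda$. Sudakov's inequality [20] bounds their number by $e^{Cnq\Lambda}$. Iterating over dyadic $\rho$, the class has a $400\delta_{j+1}$-net of size $e^{Cnq\Lambda^3}$.

The guide draws $n\Lambda^4$ points from the normalization of $\nu$, at cost $O(\Lambda)$ each. (If $\nu$ has mass below $1/(8n)$, the claim is vacuous.) With probability $1-o(1)$, every net element of every class exceeds its $\delta_j$ in modulus at one of these points. The pointwise bound on $u(x)$ transfers this to the whole class, which proves the claim.

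*The algorithm.* Put $\Omega_1=\Omega_0+\sum_iz(x_i)z(x_i)^\top$ and
$$\|u\|_{b,\gamma}^2=\mathbb E(1-\gamma)b^2(u\cdot z)^2+u^\top\Omega_1u,\qquad\|u\|_b=\|u\|_{b,0}.$$
A *candidate* is a vector $u$ with $\|u\|_{b,\gamma}\le C\delta$ for some $\gamma$ faint for $b$. Start with $b=1$. In each round, compute a list of candidates as described below. Halve $b(x)$ if $b(x)|u\cdot z(x)|\ge1/4$ for some listed $u$.

This preserves $b\ge b_*$. Indeed, by the claim every candidate has $\|u\|_*\le Cd^{-10}$, so $|u(x)|\le1/8$ everywhere. Thus $b\ge2b_*$ at each point whose weight is halved.

Suppose that $\|\omega\|_b>\Gamma$, and put $\bar\omega=\omega/\|\omega\|_b$. Let $\gamma_*$ be the indicator of $\{b|\bar\omega\cdot z|>\delta\}$. The part of this set with $|\bar\omega\cdot z|\le1/\delta$ lies in two windows. On the rest, $b^2$ integrates to at most $\delta^2$. So $\gamma_*$ is faint, and $\|\bar\omega\|_{b,\gamma_*}\le2\delta$.

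To form the list, compute $\mathcal F_b\subset V^\perp$ of codimension at most $n$ on which $\|f\|_b^2\ge c|f|^2$. Enumerate a $\delta$-net of the unit ball of its $\|\cdot\|_b$-orthogonal complement. From each net point $u$, alternate two operations:

- choose a faint $\gamma$ minimizing $\|u\|_{b,\gamma}^2$, which is a semidefinite program needed only to accuracy $\delta^2$;
- replace $u$ by the minimizer of $\|\cdot\|_{b,\gamma}$ on $u+\mathcal F_b$.

For one net point, the coset contains a vector $u_*$ within $\delta$ of $\bar\omega$. Let $e=\|u-u_*\|_b$. Comparison with $\gamma_*$ gives $\|u_*\|_{b,\gamma}\le2e+O(\delta)$. The new error $f\in\mathcal F_b$ satisfies $\|f\|_{b,\gamma}^2=\langle u_*,f\rangle_{b,\gamma}$. Split this inner product according to $\gamma_*$. Since $\gamma$ and $\gamma_*$ are faint and $\eta_1/c=o(1)$, we obtain $\|f\|_b\le e/2+O(\delta)$.

After $\tilde O(1)$ iterations the list therefore contains a candidate within $O(\delta)$ of $\bar\omega$. The round then decreases $\|\omega\|_b$ by a constant factor. After $\operatorname{poly}(d,B)$ rounds we have $\|\omega\|_b\le\Gamma$. Let $G$ be the matrix of $\|\cdot\|_b^2$. ∎

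**Lemma 11.** At least one of the following holds.

(a) Alternative (a) of Lemma 9.

(b) For some $p\ge p_0$, there is a step of price $\tilde O(p\sqrt d)$ after which $Q'(O)>1-\varepsilon/2$ with probability at least $p$.

(c) The conclusion of Lemma 10 holds with $r=1$.

*Proof.* If (a) and (c) fail, we have a space $V$ as in Lemma 9(b), and $G(1)$ has more than $k'$ eigenvalues below $2c$. Take the least dyadic $r\ge2$ for which $G(r)$ has at most $k'$. Apply Lemma 10 and put $E=\{b<1\}$.

The mass of $E\setminus O$ is at most $d^{-8}$, and that of $E^c\cap\{|t|>\Gamma d^2r\}$ is at most $d^{-4}$. The range $r/2<|t|\le\Gamma d^2r$ meets at most three windows. Comparing with $G(r/2)$, the eigenspace $U$ of $\mathbb E[zz^\top;E^c]+\Omega_0$ below $3c$ has dimension at least $\Lambda^4\sqrt d$.

Run this construction unguided $\exp(\tilde O(\sqrt d))$ times. List all the resulting sets $E$ and the dyadic level sets of $|\Pi_Uz|^2$. By Lemma 1 we may assume that the list contains a pair $(E,U)$ as above. Given a rate $m$, cut along listed sets until none is $m$-efficient. Let $p_m$ be the probability that $Q'(E)>1-\varepsilon/4$ at the end. If $p_m>\sqrt d/m$ for some $m\in[\sqrt d,\beta]$, then (b) holds. Suppose that this never happens.

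Take a dyadic $h\in[\Lambda^2\sqrt d,\beta]$ and put $m=h/\Lambda^2$. In a final state let $\tau=\mathbb E|\Pi_Uz|^2$ and $\tau_0=\mathbb E[|\Pi_Uz|^2;E^c]$. If $Q'(E^c)\ge\varepsilon/4$, then (7) for $E^c$ gives $\tau\le C(m+\tau_0)$. If moreover $\tau_0\le m$, then $\tau\le h/4$, and (7) forces the level set $\{|\Pi_Uz|^2\ge h\}$ to have mass at most $e^{1-\Lambda^2/4}$. Averaging over the outcomes,
$$\mathbb E_Q\big[|\Pi_Uz|^2;\ h\le|\Pi_Uz|^2<2h\big]\le2hp_m+C\,\mathbb E\tau_0+1\le3\Lambda^2\sqrt d+Cc\dim U .$$
The total trace on $U$ is at least $(1-3c)\dim U$. Summing over $h$ gives $\dim U=O(\Lambda^3\sqrt d)$, a contradiction. ∎

### 4.5 Proof of Theorem 2

Now let $f=\operatorname{sign}t$, where $t=w\cdot x$, $|w|\le2^B$ and $|t|\ge1$ on $X$.

**Scales.** A *scale* is a function $r=\rho/a$, where $a:X\to(0,1]$ is known to the procedure and the number $\rho\ge\min a$ is known only to the guide. Given $a$ and a state, apply Lemma 2 to the vectors $a(x)x$, with bound $\beta$ and $\Omega=(2^{-B}\min a)^2I$. Let $\tilde a$ be the product of $a$ and the new weights. Whitening the vectors $\tilde a(x)x$ gives a frame, and $Q(\tilde a\ne a)\le P/4$. Lemma 11 applies in this frame to the form $\tilde at/\rho$. This construction will be nested at most $n_*+2$ times, so all weights stay above $2^{-\operatorname{poly}(d,B)}$.

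Two scales can be *ordered* at price $\tilde O(1)$, meaning that afterwards one of the relations $<,=,>$ holds between them on the whole support. To do so, reveal the position of the known ratio of their weights relative to its median, and repeat. Each round finishes with probability at least $1/2$.

We maintain a scale $r_0$, initially infinite, and put $O_0=\{|t|\ge r_0\}$. We also maintain *stored* scales $r_1,r_2,\dots$, with
$$O_j=\{|t|>r_j\},\qquad C_j=\{r_j/\Gamma^3<|t|\le r_j\}.$$
All scales are kept ordered. A point is *covered* if it lies in some $C_j$. Let $J$ record membership in all the sets $O_j$ and $C_j$. The potential is
$$\Theta=H(J)+\frac6{P_1}Q(\text{not covered})+2\Lambda\,Q(X\setminus O_0)+1,$$
and it is set to zero when we stop. Initially $\Theta=\tilde O(1)$.

We store a scale only if it covers new mass at least $P_1/2$. This decreases $\Theta$ by at least 1. The expected number of stored scales is at most $2/P_1$. We abort if the number exceeds $n_*$, which has probability $o(1)$.

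**The loop.** Call $C_j$ *large* if $Q(C_j)\ge P$. The sets that are not large have total mass at most $P_1/8$. Put $\Delta=p_0P_1/8$. At each iteration we use the first applicable case.

*Case 1: some $C_j$ is large, and the highest such scale has $Q(O_j)\le1-\varepsilon$.* The covered part of $O_j$ then has mass at most $P_1/8$. Apply Lemma 11 with the scale $r_j$, so that $O\subset O_j$.

Under (a), perform the step. If a window has uncovered mass at least $P_1/2$, store its upper end as a scale. If a window has mass above $P_1$ and cannot be stored, the covered part of $O_j$ now has mass at least $P_1/2$. By (1), $\Theta$ decreases by $p/\tilde O(1)$ in expectation.

Under (b), perform the step. The same decrease follows from (1) applied to $O_j$.

Under (c), cut along the set where $\tilde a=a$, $b=1$ and $z^\top G^{-1}z\le d^3$. This set contains a part of $C_j$ of mass at least $P/2$. If it is selected, apply Lemma 7 to the vectors $G^{-1/2}z$, for which the form has norm at most $\Gamma$. If a margin is obtained, *stop*. Otherwise $\sigma\le R^{-1/10}$, so the mass of $C_j$ has become negligible. Thus $\Theta$ decreases by $1/\tilde O(1)$ at price $\tilde O(\sqrt d)$.

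*Case 2: $Q(O_0)\le1-\varepsilon$.* No large $C_j$ meets $O_0$. Otherwise the ordering would give $O_j\subset O_0$, and Case 1 would apply.

Take the frame for $a=1$. Let $\rho$ be the largest number such that $\{\tilde a|t|\ge\rho\}\setminus O_0$ has mass at least $\Delta$. Then $\rho\ge1$, and $Y=\{\tilde a|t|>\rho\}\setminus O_0$ has mass below $\Delta$. Apply Lemma 11, noting that $O\subset O_0\cup Y$.

Under (a) or (b), the event $Q'(Y)>P_1/4$ has probability at most $p/2$. The argument of Case 1 therefore applies with $O_0$ in place of $O_j$.

Under (c), we do not compute $G$. We only *record* the current state and frame, and replace $r_0$ by $r_0'=\min(r_0,\rho/\tilde a)$. After ordering, this is again a scale. If mass $q\ge\Delta$ enters $O_0$, then $H(J)$ grows by at most $H(q)\le q\Lambda$. So $\Theta$ decreases by at least $\Delta$, at price $\tilde O(1)$.

*Case 3: $Q(O_0)>1-\varepsilon$.* If $\{r_0\le|t|\le2\Gamma^2r_0\}$ has mass at most $3\varepsilon$, *stop*. Otherwise store $2\Gamma^2r_0$. This is allowed, because outside Case 1 the covered mass is at most $\varepsilon+P_1/8$.

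In every iteration the expected decrease of $\Theta$ is at least $1/\tilde O(\sqrt d)$, and the price is at most $\tilde O(\sqrt d)$ times that decrease. So the whole loop is a step of price $\tilde O(\sqrt d)$, with $\tilde O(\sqrt d)$ iterations in expectation.

Let $Q$ be the final state. Since $\mathbb E\,\mathrm{KL}(Q\|D)=\tilde O(\sqrt d)$, there is $A_1=\tilde O(\sqrt d)$ such that $\chi=1[Q/D\le e^{A_1}]$ vanishes on expected $Q$-mass at most $\varepsilon$. The feature is
$$h=e^{-A_1}\chi\,(Q/D)\,g,$$
where $g:X\to[-1,1]$ depends on how the loop stopped.

**Stopping in Case 3.** Let $\vartheta$ be uniform in $[1,2]$. To each record associate the function
$$f\cdot1\big[\vartheta\Gamma^2r_0'\le|t|<\vartheta\Gamma^2r_0\big].\tag{9}$$
These functions telescope, and their sum equals $f$ outside $Q$-mass $4\varepsilon$.

Any one of them can be approximated at cost $\tilde O(\sqrt d)$. Carry out (c) in the recorded state, and let $U$ be the eigenspace of $G$ below $c$. Then $\dim U\le k'$ and
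$$|\omega\cdot z-\Pi_U\omega\cdot z|\le\Gamma\sqrt{\beta/c}\le\Gamma d .$$
At any given point, replacing $\omega$ by $\Pi_U\omega$ changes (9) with probability $O(d/\Gamma)$ over $\vartheta$. The resulting function has the form
$$\operatorname{sign}(u\cdot z)\,1\big[\theta_1\le|u\cdot z|<\theta_2\,a'(x)\big],\qquad u\in U,$$
where $a'$ is known. Its values are determined by the signs of linear forms in $k'+2$ parameters.

Draw $d^{10}$ points from the recorded state. Enumerate the $\exp(\tilde O(\sqrt d))$ sign patterns on them, and pick one, with parameters realizing it. By the VC theorem [20], the correct pattern gives an error of at most $d^{-2}$ with high probability. Errors are preserved in expectation by later steps, so their sum over all records has expectation $o(1)$ under $Q$.

We let $g$ be this approximation for a single chosen record. Thus the cost of (c) is paid only once.

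**Stopping with a margin.** Whiten the vectors from Lemma 7 on their span, obtaining $z$ with $\mathbb E_Qzz^\top=I$. Then $f=\operatorname{sign}(u\cdot z)$ with $|u|=1$, and $\delta_0<|u\cdot z|\le\varepsilon^{-1/2}$ outside mass $2\varepsilon$. On this range, the sign function is within $\varepsilon$ of a fixed trigonometric polynomial bounded by 1. Let $\chi'=1[|z|^2\le d/\varepsilon]$.

If $\mathbb E_Q[y\chi f]\ge10\varepsilon$, there is consequently a frequency $\xi$ with
$$|\xi|\le C,\qquad\big|\mathbb E_Q[y\chi\chi'e^{i\xi\cdot z}]\big|\ge1/C .$$
Put $\theta=d^{-1/2}$ and, for a standard Gaussian vector $v$,
$$\Phi(v)=\mathbb E_Q\big[y\chi\chi'e^{\theta|z|^2/2}e^{i\sqrt\theta\,v\cdot z}\big].$$
The mean of $\Phi$ under $N(\xi/\sqrt\theta,I)$ is the expectation above, and $|\Phi|\le e^{C\sqrt d}$. The Cauchy–Schwarz inequality gives
$$C^{-2}\le e^{|\xi|^2/\theta}\,\mathbb E|\Phi|^2\le e^{C\sqrt d}\,\mathbb E|\Phi|.$$
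We let $g$ be the real or imaginary part, chosen at random, of $e^{-C\sqrt d}\chi'e^{\theta|z|^2/2}e^{i\sqrt\theta v\cdot z}$.

**Conclusion.** Suppose $\mathbb E_D[yf]\ge20\varepsilon$. We have $\mathbb EQ=D$. So with guided probability at least $\varepsilon$, the loop stops after $\tilde O(\sqrt d)$ iterations with $\mathbb E_Q[y\chi f]\ge10\varepsilon$ and with total approximation error at most $\varepsilon$.

After a stop in Case 3, some record gives $|\mathbb E_Q[y\chi g]|\ge1/\tilde O(\sqrt d)$. After a stop with a margin, $\mathbb E_g|\mathbb E_Q[y\chi g]|\ge e^{-C\sqrt d}$. The guide costs $\tilde O(\sqrt d)$, so Lemma 1 gives (2).

The guided run takes expected time $\exp(\tilde O(\sqrt d))\operatorname{poly}(|X|,B)$. We cut off every unguided run, including those inside subroutines, at a sufficiently large bound of this form, and return $h=0$ if the main run is cut off. No cost in the proof depends on $|X|$ or $B$. ∎

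## 5 Number of projections needed without adaptation

The method of [6] cannot achieve Theorem 1. Let $x$ be standard Gaussian and $y=\operatorname{sign}x_1$. By the Hermite expansion, every $\pm1$-valued function of $a\cdot x$, with $|a|=1$, has correlation at most $|a_1|$ with $y$. An error below $1/4$ therefore requires $|a_1|>1/2$. A uniformly random direction satisfies this with probability at most $2e^{-d/8}$. So that method needs exponentially many projections even without noise.

Our results have three limitations. The classifier is not itself a halfspace. The accuracy is fixed, and through Lemma 7 the power of $\ln d$ in the exponent depends on $\varepsilon$ in a way that we have not quantified. Finally, we prove no lower bound matching the exponent $1/2$.
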